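\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\F}{{\sf F}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\nxn}{{n\times n}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Solving Sparse Integer Linear Systems\\ without Block-Hankel Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A non-singular $n\times n$ integer linear system with $\beta$-bit
  entries can be solved exactly, by a Las Vegas algorithm, with an
  expected $\so(n^{1.5}\beta)$ matrix-vector products modulo
  word-sized primes and $\so(n^{2.5}\beta)$ further bit operations. We
  give a short proof of this theorem of Eberly, Giesbrecht, Giorgi,
  Storjohann and Villard. A symmetry argument replaces the theorem on
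  rank profile preconditioners. A triangular system, obtained by
  running the Krylov iteration twice as far, replaces the block-Hankel
  inversion formula and the sigma bases that compute it. Only
  classical matrix multiplication is used.
\end{abstract}

\section{Introduction}

Given a non-singular $A\in\ZZ^\nxn$ and a vector
$b\in\ZZ^{n\times1}$, we want the exact rational vector $A^{-1}b$. We
think of $A$ as sparse and use it only through matrix-vector products.
Let $\norm{\cdot}$ be the largest absolute value of an entry, and let
$\beta=\lceil\log_2(\norm{A}+\norm{b}+1)\rceil$, which we take to be
known. The notation $\so$ hides powers of $\log(n\beta)$, and a prime
is \emph{word-sized} if it has $O(\log(n\beta))$ bits.

Dixon's method \cite{Dixon} finds the solution one $p$-adic digit at a
time. It reduces the problem to $O(n\beta)$ systems with the same
matrix $A\bmod p$. A stored inverse answers each of them in quadratic
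time, and so does Wiedemann's algorithm when $A$ has $\so(n)$ non-zero
entries \cite{Wiedemann,KS}. Either way the total is cubic in $n$.

Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{E06} lowered
the cost of a digit with a block-Krylov pre-computation. Their main
theorem bounds the total by $\so(n^{1.5}\beta)$ products by
$A\bmod p$ and $\so(n^{2.5}\beta)$ further bit operations. It assumed
a conjecture on block projections, which they proved over large fields
in \cite{E07}. The resulting proof is the simplest one we know of.
Besides lifting, it has four ingredients:
\begin{enumerate}
\item a Toeplitz or butterfly preconditioner, with a theorem that it
  makes the leading minors of $A$ non-zero \cite{KS,Chen};
\item a further, diagonal, preconditioner, with an induction showing
  that two block-Krylov matrices become non-singular;
\item a formula for the inverse of a block-Hankel matrix in terms of
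  four matrix Pad\'e forms \cite{LCC};
\item a sigma basis algorithm to compute those forms \cite{BL,GJV}.
\end{enumerate}
Later work builds on this machinery \cite{Giesbrecht} or exchanges its
last two parts for displacement rank methods \cite{CK}. Two other
approaches address different questions. Storjohann's solver
\cite{Storjohann} is sub-cubic only with fast matrix multiplication,
and Kelner's nearly quadratic bound \cite{Kelner} is for approximate
solutions of polynomially conditioned sparse systems.

The contribution of this paper is an unconditional proof of the same
bounds that keeps the induction in the second ingredient and removes
the other three. It comes from two observations.

First, we view $A$ as the coefficient array of a bivariate polynomial
and replace it by the table of values on a random grid. All minors of
a given order are then the same polynomial in different variables, so
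none vanishes identically. This one preconditioner does the work of
both earlier ones. It also makes every leading block minor of the
Hankel matrix non-zero.

Second, the Hankel matrix need not be inverted. The Krylov iteration
supplies as many Hankel equations as we like. With $2m-1$ block
equations for $m$ unknown blocks, one linear combination of the
equations, shifted $m$ times, gives a triangular Toeplitz system. A
three-term recurrence finds that combination.

Several of the ideas are borrowed. The overall plan is from
\cite{E06}. The projection $v$ and the induction in
Lemma~\ref{lem:minors} are from \cite[Theorem 2.1]{E07}. Random
Vandermonde matrices are a familiar means of preserving rank (see,
e.g., \cite{CKL}), and \cite{E06} lists them as candidate projections.
The recurrence in Lemma~\ref{lem:q} is the classical block Lanczos
recurrence (see, e.g., \cite{Coppersmith}). Preventing the breakdown
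of such recurrences by randomization goes back to \cite{Kaltofen,EK},
and both \cite{E06} and \cite{E07} mention the Levinson--Durbin method
of \cite{Kaltofen} as an alternative, without details. The triangular
form in Lemma~\ref{lem:solve} is the one behind the controller form of
linear systems theory \cite{Luenberger}.

We quote only the following general facts.
\begin{list}{$\bullet$}{\topsep=2pt\itemsep=0pt\parsep=2pt}
\item \emph{Polynomials.} In degree $D$, multiplication, power series
  division and evaluation at $D$ points take $\so(D)$ field operations
  \cite[Chapters 8--10]{GG}.
\item \emph{Integers.} On inputs of total length $D$, multiplication,
  division, radix conversion, multi-modular reduction and Chinese
  remaindering take $\so(D)$ bit operations
  \cite[Chapters 8--10]{GG}. Let $M>2N^2$. A fraction with numerator
  and denominator at most $N$ in absolute value, and denominator prime
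  to $M$, can be recovered from its residue modulo $M$ with
  $\so(\log M)$ bit operations \cite{WP}.
\item \emph{Random choices.} A non-zero polynomial of total degree $D$
  over a finite field $\F$ vanishes at a uniformly random point with
  probability at most $D/|\F|$ \cite{Schwartz}. The interval
  $(\lambda,2\lambda]$ contains $\Omega(\lambda/\log\lambda)$ primes
  \cite[Chapter 22]{HW}.
\end{list}

\section{Block projections}
\label{sec:proj}

We work over a field $\F$, which will later be $\ZZ_p=\ZZ/p\ZZ$, and
fix this notation:
\begin{list}{$\bullet$}{\topsep=2pt\itemsep=0pt\parsep=2pt}
\item $A\in\F^\nxn$, where $n=ms$ and $s$ is the blocking factor;
\item $v=[I_s|\cdots|I_s]^T\in\F^{n\times s}$;
\item $X=(\xi_i^{\,j})_{1\le i,j\le n}$ and
  $Y=(\eta_i^{\,j})_{1\le i,j\le n}$, with parameters $\xi_i,\eta_i$;
\item $B=XAY^T$, and $h_j=v^TB^{j+1}v$ for $j\ge0$;
\item $H_k=(h_{i+j})_{0\le i,j<k}$, a block-Hankel matrix of order
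  $ks$.
\end{list}
Thus $B_{ij}=a(\xi_i,\eta_j)$, where
$a(\xi,\eta)=\sum_{k,l=1}^nA_{kl}\xi^k\eta^l$. The exponents start at
$1$, so setting $\xi_i=\eta_i=0$ erases row $i$ and column $i$ of $B$.

For $1\le k\le m$, let $B_k$ be the leading $ks\times ks$ submatrix of
$B$, let $v_k$ consist of the first $ks$ rows of $v$, and define the
square matrices
\[
V_k=[\,v_k\,|\,B_kv_k\,|\cdots|\,B_k^{k-1}v_k\,],\qquad
U_k^T=[\,v_k\,|\,B_k^Tv_k\,|\cdots|\,(B_k^T)^{k-1}v_k\,].
\]
Multiplying out the blocks gives
\begin{equation}\label{eq:factor}
  H_m=U_mBV_m .
\end{equation}

\begin{lem}\label{lem:minors}
  If $A$ is non-singular and the $\xi_i,\eta_i$ are indeterminates,
  then $\det H_k\ne0$ for $1\le k\le m$.
\end{lem}
\begin{proof}
  The matrices $X$ and $Y$ are Vandermonde matrices with scaled rows,
  so $B$ is non-singular and has a non-zero minor of every order.
  Since $B_{ij}=a(\xi_i,\eta_j)$, two minors of the same order differ
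  only in the names of their variables. Hence $\det B_k\ne0$ for all
  $k$.

  Now set $\xi_i=\eta_i=0$ for all $i>ks$. This turns $B$ into
  $\diag(B_k,0)$, and therefore
  \[
  V_{k+1}\mapsto
  \begin{bmatrix} v_k & B_kV_k\\ I_s & 0\end{bmatrix}
  \quad(k<m),
  \qquad\qquad
  H_k\mapsto U_kB_kV_k .
  \]
  The first matrix has determinant $\pm\det B_k\det V_k$. As
  $V_1=I_s$, induction gives $\det V_k\ne0$ for all $k$. The same
  argument with $B^T$ gives $\det U_k\ne0$. So $\det H_k$ has a
  non-zero specialization.
\end{proof}

\begin{cor}\label{cor:random}
  If $A$ is non-singular, $\F$ is finite, and the $\xi_i,\eta_i$ are
  chosen uniformly and independently from $\F$, then $H_1,\dots,H_m$
  are all non-singular with probability at least $1-4n^2m^2/|\F|$.
\end{cor}
\begin{proof}
  The entries of $B$ have degree at most $2n$, so those of $H_k$ have
  degree at most $4nm$. The non-zero polynomial $\prod_k\det H_k$ thus
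  has degree at most $4n^2m^2$.
\end{proof}

From here on the parameters are elements of $\F$. For a vector $w$,
the product $Xw$ lists the values of $\sum_jw_jz^j$ at the $\xi_i$.
The product $Y^Tw$ lists the coefficients of $z,\dots,z^n$ in
$\sum_iw_i/(1-\eta_iz)$, which we obtain by adding the fractions in a
balanced tree and dividing once. A product by $B$ therefore costs one
product by $A$ and $\so(n)$ operations in $\F$. A product by $v$ or
$v^T$ costs $O(n)$ operations.

\section{Non-singular solver}

We first solve systems over $\F$ and then lift. For a polynomial
$q=\sum_iq_iz^i$ with coefficients in $\F^{s\times s}$, and a sequence
$f=(f_0,f_1,\dots)$ of matrices with $s$ rows, define the sequence
$q*f$ by
\[
(q*f)_j=\sum_i q_if_{i+j}\qquad(j\ge0).
\]
Multiplying $q$ by $z$ shifts this sequence one place to the left.

\begin{lem}\label{lem:q}
  Given $h_0,\dots,h_{2m-2}$, we can, with $O(m^2s^3)$ operations in
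  $\F$, either report failure or find $q$ of degree $m-1$ such that
  $q*h$ begins with $m-1$ zeros followed by $I_s$. If $H_1,\dots,H_m$
  are non-singular, the computation succeeds. If it succeeds, $H_m$ is
  non-singular.
\end{lem}
\begin{proof}
  We construct $q^{(k)}$ of degree $k$, with non-singular leading
  coefficient, such that $q^{(k)}*h$ begins with $k$ zeros followed by
  $I_s$. Start from $q^{(-1)}=0$ and $q^{(0)}=h_0^{-1}=H_1^{-1}$. For
  $k=0,\dots,m-2$ put
  \begin{align*}
    r&=zq^{(k)}-q^{(k-1)}, & t&=r-(r*h)_k\,q^{(k)},\\
    \Delta&=(t*h)_{k+1}, & q^{(k+1)}&=\Delta^{-1}t .
  \end{align*}
  Report failure if an inverse does not exist, and otherwise return
  $q=q^{(m-1)}$. Each step takes $O(m)$ operations on $s\times s$
  matrices.

  The sequences $(zq^{(k)})*h$ and $q^{(k-1)}*h$ agree in their first
  $k$ terms. So $r*h$ begins with $k$ zeros and $t*h$ begins with
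  $k+1$ zeros, that is,
  \[
  [\,t_0|\cdots|t_{k+1}\,]\,H_{k+2}=[\,0|\cdots|0|\Delta\,].
  \]
  Here $t_{k+1}$ is the leading coefficient of $q^{(k)}$. If $H_{k+2}$
  is non-singular, the left side therefore has rank $s$, and $\Delta$
  is invertible. Whenever $\Delta$ is invertible, $q^{(k+1)}$ has the
  required properties.

  After a successful run, stack the coefficient rows of
  $q^{(0)},\dots,q^{(m-1)}$, padded with zeros, into an $\nxn$ matrix.
  Its product with $H_m$ is unit upper triangular, so $H_m$ is
  non-singular.
\end{proof}

The \emph{pre-computation} consists of finding $h_0,\dots,h_{3m-3}$,
then $q$, then the terms $g_m,\dots,g_{2m-2}$ of $g=q*h$, and finally
the inverse modulo $z^m$ of
\[
G=I_s+g_mz+\cdots+g_{2m-2}z^{m-1}.
\]
The $h_j$ need fewer than $3ms=3n$ products of $B$ by a vector. The
rest takes $O(m^2s^3)$ operations by schoolbook arithmetic. The total
is at most $3n$ products by $A$ and $\so(n^2s)$ operations in $\F$.

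\begin{lem}\label{lem:solve}
  If the pre-computation succeeds, then $A$ is non-singular, and for
  every $w\in\F^{n\times1}$ we can compute $A^{-1}w$ with at most $3m$
  products by $A$ and $\so(n(m+s))$ operations in $\F$.
\end{lem}
\begin{proof}
  By Lemma~\ref{lem:q} and \eqref{eq:factor}, both $V_m$ and
  $B=XAY^T$ are non-singular. Hence $A$ is non-singular and
  $A^{-1}w=Y^Tx$, where $Bx=Xw$. Moreover
  \begin{equation}\label{eq:x}
    x=\sum_{j=0}^{m-1}B^{m-1-j}v\,y_j
  \end{equation}
  for some $y_j\in\F^{s\times1}$. Put $c_i=v^TB^iXw$ and $d=q*c$.
  Multiplying \eqref{eq:x} by $v^TB^{i+1}$ gives, for every $i\ge0$,
  \[
  c_i=\sum_{j=0}^{m-1}h_{m-1+i-j}\,y_j,
  \qquad\text{and so}\qquad
  d_i=\sum_{j=0}^{m-1}g_{m-1+i-j}\,y_j .
  \]
  Since $g_0=\cdots=g_{m-2}=0$ and $g_{m-1}=I_s$, the first $m$
  equations on the right read
  \[
  \begin{bmatrix} d_0\\ d_1\\ \vdots\\ d_{m-1}\end{bmatrix}
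  =
  \begin{bmatrix}
    I_s & & & \\
    g_m & I_s & & \\
    \vdots & \ddots & \ddots & \\
    g_{2m-2} & \cdots & g_m & I_s
  \end{bmatrix}
  \begin{bmatrix} y_0\\ y_1\\ \vdots\\ y_{m-1}\end{bmatrix},
  \]
  or equivalently
  \begin{equation}\label{eq:y}
    \sum_{j<m}y_jz^j\equiv G^{-1}\sum_{i<m}d_iz^i \pmod{z^m}.
  \end{equation}

  To use this, compute $c_0,\dots,c_{2m-2}$ with $2m-2$ products by
  $B$. For $i<m$, read off $d_i$ as the coefficient of $z^{m-1+i}$ in
  $z^{m-1}q(1/z)\sum_{j\le2m-2}c_jz^j$. Obtain the $y_j$ from
  \eqref{eq:y}, and evaluate \eqref{eq:x} by Horner's rule with $m-1$
  more products by $B$. The two polynomial matrix-vector products each
  consist of $s^2$ scalar products in degree $O(m)$, and so cost
  $\so(s^2m)=\so(ns)$ operations. Apart from the products by $A$,
  everything else costs $\so(nm)$.
\end{proof}

\subsubsection*{The lifting scheme}

It remains to insert this solver into Dixon's method. Replacing $A$ by
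$\diag(A,I)$ and padding $b$ with zeros, we may assume that $n$ is a
square. Take $m=s=\sqrt n$ and $\lambda=Cn^3\beta^2$, where $C\ge16$
is a sufficiently large absolute constant.

\begin{list}{}{\topsep=4pt\itemsep=1pt\parsep=0pt}
\item[] Input: a non-singular $A\in\ZZ^\nxn$ and $b\in\ZZ^{n\times1}$.
\item[] Output: $A^{-1}b\in\QQ^{n\times1}$.
\item[(1)] Draw a prime $p\in(\lambda,2\lambda]$ and parameters
  $\xi_i,\eta_i\in\ZZ_p$ uniformly at random.
\item[(2)] Run the pre-computation for $A\bmod p$. On failure, return
  to (1).
\item[(3)] Set $b_0:=b$ and $\ell:=2n\beta$. For $i=0,\dots,\ell-1$:
\item[(4)] \hspace*{20pt} $x_i:=A^{-1}b_i\bmod p$, with entries in
  $[0,p)$, by Lemma~\ref{lem:solve};
\item[(5)] \hspace*{20pt} $b_{i+1}:=(b_i-Ax_i)/p$, and record
  $b_{i+1}\bmod p$.
\item[(6)] Apply rational reconstruction modulo $p^\ell$ to each entry
  of $\sum_{i<\ell}p^ix_i$.
\end{list}

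Step (5) is Dixon's \emph{residual update}, which uses one product by
$A$ over $\ZZ$. It is also present in \cite{E06}, where the cost bound
has no separate term for it. We count it explicitly, and show
afterwards how to absorb it in the other two bounds.

\begin{thm}\label{thm:main}
  For every non-singular $A\in\ZZ^\nxn$ and every
  $b\in\ZZ^{n\times1}$, the scheme returns $A^{-1}b$. Besides its
  $O(n\beta)$ residual updates, it uses an expected $O(n^{1.5}\beta)$
  matrix-vector products by $A\bmod p$, with $p$ word-sized, and an
  expected $\so(n^{2.5}\beta)$ bit operations.
\end{thm}
\begin{proof}
  Let $N=(n2^\beta)^n$. This bounds $|\det A|$ and the numerators in
  Cramer's rule. At most $\log N/\log\lambda=O(n^2\beta/\log\lambda)$
  primes above $\lambda$ divide $\det A$. For large $C$ they are at
  most a quarter of the primes in $(\lambda,2\lambda]$. For any other
  prime, Corollary~\ref{cor:random} and Lemma~\ref{lem:q} show that
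  step (2) fails with probability at most $4n^3/p\le1/4$. The expected
  number of attempts is thus at most two. Each takes at most $3n$
  products and an expected $\so(n^{2.5}\beta)$ bit operations, even if
  primes are recognized by trial division.

  Once step (2) succeeds, Lemma~\ref{lem:solve} guarantees that $p$
  does not divide $\det A$ and that step (4) is always correct. So the
  division in step (5) is exact, and by induction
  \[
  b=A\sum_{i<j}p^ix_i+p^jb_j,\qquad \norm{b_j}\le n2^\beta
  \qquad(0\le j\le\ell).
  \]
  Hence $\sum_{i<\ell}p^ix_i\equiv A^{-1}b\pmod{p^\ell}$. Since
  $p^\ell>\lambda^{2n\beta}>2N^2$, step (6) recovers $A^{-1}b$, at a
  cost of $\so(n^2\beta)$ bit operations. Step (4) runs $2n\beta$
  times, each time with at most $3\sqrt n$ products and $\so(n^{1.5})$
  bit operations.
\end{proof}

In particular, if $A$ has $\so(n)$ non-zero entries and $\beta=O(1)$,
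the whole expected cost is $\so(n^{2.5})$ bit operations. For entries
of any size, a routine use of several primes pays for the updates as
well.

\begin{cor}\label{cor:all}
  For every non-singular $A\in\ZZ^\nxn$ and every
  $b\in\ZZ^{n\times1}$, a Las Vegas algorithm computes $A^{-1}b$ with
  an expected $O(n^{1.5}\beta)$ products by $A$ modulo word-sized
  primes, no other access to $A$, and an expected $\so(n^{2.5}\beta)$
  further bit operations.
\end{cor}
\begin{proof}
  Repeat steps (1) and (2) until they have succeeded for $\beta$
  distinct primes, now using a polynomial-time primality test
  \cite{AKS}. For large $C$ the interval holds at least $8\beta$
  primes. So the expected number of attempts is $O(\beta)$, each with
  at most $3n$ products and an expected $\so(n^{2.5})$ bit operations.

  Lift with the product $P$ of these primes in place of $p$. As
  $P>\lambda^\beta$, we may take $\ell=2n$. By Chinese remaindering,
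  step (4) becomes $\beta$ calls to Lemma~\ref{lem:solve}. In step (5)
  we have $2\norm{Ax_i}\le2n2^\beta(2\lambda)^\beta<\lambda^{2\beta}$,
  so $Ax_i$ is determined by its residues modulo any $2\beta$ primes
  of the interval, which we draw once. Each of the $2n$ iterations
  therefore takes $O(\beta\sqrt n)$ modular products and
  $\so(n^{1.5}\beta)$ bit operations.
\end{proof}

\section*{Concluding remarks}

The bounds of \cite{E06,E07} follow from one specialization argument,
one three-term recurrence and one triangular system. The algorithm
needs no products by $A^T$ and no final verification, since a
successful pre-computation certifies every later solve.

The gain is in the proof. Each digit takes about $3m$ products by $A$,
against $2m$ in \cite{E06}, our primes are larger than those required
in \cite{E07}, and a Vandermonde product costs more than a diagonal
scaling. None of this changes the stated bounds. We have not
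implemented the method and make no claim about its speed in practice.

\end{document}
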